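# Optimistic Posterior Sampling without the Markov Property

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning when the agent sees only a summary of the state. The summary takes $S$ values and determines the optimal Q-values, but it need not be Markov, and the underlying state space may be infinite. With $A$ actions, horizon $H$ and $T$ episodes, the best regret bound we know of in this setting is $\widetilde{\mathcal O}(\sqrt{H^5SAT})$, a factor $H$ above the tabular lower bound. We close this gap. A polynomial-time variant of Q-learning, which explores by optimistic posterior sampling, has regret $\widetilde{\mathcal O}(\sqrt{H^3SAT})$ with high probability, up to an additive term polynomial in $H,S,A$ and $\log T$. The tabular minimax rate therefore does not require the Markov property. The main tool is a new result in adaptive data analysis: $\mathcal O(\log D)$ samples of a sub-Gaussian vector in $\mathbb R^D$ suffice to answer $D$ adaptively chosen linear queries about its mean with polylogarithmic error.

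## 1 Introduction

A reinforcement learning agent must explore an unknown environment while collecting rewards. It rarely works with the true state of that environment. It works with a summary, such as a discretization or a compressed history, and a summary that is good enough for choosing actions can be far too coarse to predict its own future. We ask whether this makes exploration statistically harder.

The reference point is the tabular, stage-dependent Markov decision process (MDP), where the regret is $\Omega(\sqrt{H^3SAT})$ in the worst case (Jin et al., 2018; Domingues et al., 2021). Bonus-based algorithms match this rate up to logarithmic factors, either with a model (Azar et al., 2017; Zhang et al., 2023) or without one (Zhang et al., 2020; Li et al., 2021). Exploration can also be driven by posterior sampling (Osband et al., 2013; Agrawal and Jia, 2017). Tiapkin et al. (2022) reach the minimax rate with OPSRL, which keeps the best of logarithmically many draws from an inflated posterior.

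The analysis of OPSRL has two parts. The proof of optimism looks at a transition only through the optimal value of the next state. The regret bound also needs the empirical transitions to approach the law of the next state, which relies on the Markov property. This suggests keeping only what the first part looks at.

A summary that determines the optimal Q-values is called a *$Q^\star$-irrelevant abstraction* (Li et al., 2006). Its transitions may depend on the whole history, and so change whenever the policy changes. Q-learning still converges in such processes (Majeed and Hutter, 2018), and they are learnable with polynomially many samples as a bilinear class (Du et al., 2021). Dong et al. (2019) prove a regret bound of $\widetilde{\mathcal O}(\sqrt{H^5SAT})$ for optimistic Q-learning with aggregated states. Here $\widetilde{\mathcal O}$ hides polylogarithmic factors.

The usual ways to improve the dependence on $H$ do not close the gap. Q-learning forgets all but a fraction $1/H$ of its data, so Bernstein bonuses give only $\sqrt{H^4SAT}$ even in tabular MDPs (Jin et al., 2018). The minimax algorithms above reuse old transitions as samples from the current transition law, which is invalid without the Markov property.

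We reuse old data through linear regression instead, since Bellman residuals are linear in the pair $(Q^\star,V^\star)$ under every policy. This creates a second difficulty. The regression determines the next policy, and that policy determines the direction in which the regression is next evaluated. The standard protection against such feedback is a confidence ellipsoid (Abbasi-Yadkori et al., 2011), which costs the square root of the dimension. We reduce this cost to logarithmic factors.

- We propose audited optimistic posterior sampling Q-learning (A-OPSQL). Under any $Q^\star$-irrelevant abstraction, its regret is $\widetilde{\mathcal O}(\sqrt{H^3SAT})$ plus a lower-order term (Theorem 3.1). Neither term depends on the underlying state space.
- We give a procedure that answers adaptively chosen linear queries with only a polylogarithmic loss relative to non-adaptive ones (Theorem 3.2).

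## 2 Setting

The environment is an episodic MDP with a standard Borel state space $\mathcal X$, a set $\mathcal A$ of $A$ actions, and horizon $H$. Each episode starts from a fresh draw $x_1$ of a fixed distribution. At step $h$, action $a_h$ produces a reward $r_h\in[0,1]$ and a state $x_{h+1}$, whose joint law depends on $(h,x_h,a_h)$. The agent observes only the rewards and the *summaries* $s_h=\phi_h(x_h)$, which lie in a set $\mathcal S$ of size $S$.

**Policy & value functions.** A policy is a collection of maps $\pi_h:\mathcal S\to\mathcal A$. We make one assumption.

**Assumption 2.1.** The optimal Q-function of the MDP at step $h$ has the form $(x,a)\mapsto Q_h^\star(\phi_h(x),a)$ for some $Q^\star_h:\mathcal S\times\mathcal A\to[0,H-h+1]$.

Let $V_h^\star(s)=\max_aQ_h^\star(s,a)$ and $V^\star_{H+1}=0$. The Bellman equation gives
$$
\mathbb E\big[r_h+V^\star_{h+1}(s_{h+1})\,\big|\,x_1,a_1,r_1,\dots,x_h,a_h\big]=Q_h^\star(s_h,a_h).\tag{1}
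$$
The state $x_h$ may be the entire history, and the law of $s_{h+1}$ may depend on it in any way compatible with (1). For example, suppose that three summaries have values $0$, $1/2$ and $1$. The same pair $(s,a)$ may lead to the middle one after some histories, and to a fair draw between the outer two after others.

**Learning problem.** The agent knows $\mathcal S,\mathcal A,H$ and the number of episodes $T$. It knows neither $\mathcal X$ nor the dynamics. Before episode $t$ it chooses a policy $\pi^t$.

**Regret.** The agent competes with an optimal policy that has access to the underlying state:
$$
\mathfrak R^T\triangleq\sum_{t=1}^T\Big(\mathbb E[V_1^\star(s_1)]-\mathbb E_{\pi^t}\Big[\sum_{h=1}^Hr_h\Big]\Big).
$$

**Additional notation.** We write $[n]=\{1,\dots,n\}$ and $u_+=\max(u,0)$, and $\|\cdot\|$ is the Euclidean norm. Let $d=SA+S$. The canonical basis of $\mathbb R^d$ consists of vectors $e_{(s,a)}$ and $e_s$.

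## 3 Algorithm

A-OPSQL has parameters $M,\lambda,\tau,\kappa,J$, which are fixed in Section 3.1.

**Batches.** The agent starts from $\overline Q^1_h=H-h+1$. Batch $i$ uses a policy $\pi^i$ that is greedy for $\overline Q^i$. We set $\overline V_h^i(s)=\max_a\overline Q_h^i(s,a)$ and $\overline V^i_{H+1}=0$.

The batch begins with a set $\mathcal B_i^0$ of *public* episodes. Let $n_h^i(s,a)$ count their visits to $(s,a)$ at step $h$, and let $N_h^i=\sum_{k\le i}n_h^k$. The public phase ends after the first episode in which some count satisfies $n_h^i(s,a)>N_h^{i-1}(s,a)/H$, or when the total number of public episodes reaches $T$. Hence
$$
n_h^i(s,a)\le1+N_h^{i-1}(s,a)/H.\tag{2}
$$
Let $\ell_i=|\mathcal B_i^0|$. The agent then plays $M$ sets $\mathcal B_i^1,\dots,\mathcal B_i^M$ of $\ell_i$ *private* episodes each, with the same policy. All episodes count towards the regret.

A triple $(h,s,a)$ can end at most $1+2H\log T$ public phases, so there are at most $K\triangleq\lceil2H^2SA\log(\mathrm eT)\rceil$ batches. We index observations by triples $z=(i,h,s)$, of which there are at most $D\triangleq KHS$.

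**Linear model.** Let $\theta_h^\star=(Q_h^\star,V_{h+1}^\star)$ and $\overline\theta{}_h^i=(\overline Q_h^i,\overline V_{h+1}^i)$, both in $\mathbb R^d$. For $z=(i,h,s)$ and an episode of batch $i$, define a feature and a temporal difference,
$$
f_z=\mathbb 1\{s_h=s\}\big(e_{(s_h,a_h)}-e_{s_{h+1}}\big),\qquad
\zeta_z=\mathbb 1\{s_h=s\}\,r_h-\langle f_z,\overline\theta{}_h^i\rangle .
$$
The public episodes provide a scale and a regressor, and each private set provides a response:
$$
\sigma_z^2=32\Big(\lambda+\sum_{\mathcal B_i^0}\zeta_z^2\Big),\qquad
\psi_z=\frac1{\sigma_z}\sum_{\mathcal B_i^0}f_z,\qquad
y_z^m=\langle\psi_z,\overline\theta{}_h^i\rangle+\frac1{\sigma_z}\sum_{\mathcal B_i^m}\zeta_z .\tag{3}
$$
Up to a small bias, $y_z^m$ is a noisy measurement of $\langle\psi_z,\theta_h^\star\rangle$. With $a=\pi_h^i(s)$ and $n_z=n_h^i(s,a)$, this target satisfies
$$
\sigma_z\langle\psi_z,\theta_h^\star\rangle=n_zQ_h^\star(s,a)-\sum_{\mathcal B_i^0}\mathbb 1\{s_h=s\}V_{h+1}^\star(s_{h+1}).\tag{4}
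$$
The parameter $\theta_h^\star$ is the same in all batches, even though the transitions are not.

**Audited posterior mean.** For $z=(i,h,s)$, let $\mathcal Z_z$ be the set of indices with step $h$ and batch number at most $i$. Define
$$
\Lambda_h^i=\frac{I}{dH^2}+\sum_{z'\in\mathcal Z_z}\psi_{z'}\psi_{z'}^\top,\qquad
w_z^2=\psi_z^\top(\Lambda_h^i)^{-1}\psi_z,\qquad
c_z(z')=\mathbb 1\{z'\in\mathcal Z_z\}\,\psi_z^\top(\Lambda_h^i)^{-1}\psi_{z'} .
$$
In a surrogate model with prior $\mathcal N(0,dH^2I)$ and standard Gaussian noise, the posterior of $\langle\psi_z,\theta_h^\star\rangle$ given responses $y\in\mathbb R^D$ is $\mathcal N(\langle c_z,y\rangle,w_z^2)$. We obtain the posterior mean from the following procedure. It is the only way in which private episodes affect the agent.

> **Algorithm 1: Audit cascade**
>
> The vectors $u^1,\dots,u^{M-1}\in\mathbb R^D$ start at zero and are kept between queries. The query $c=0$ is answered by $0$. On a query $c\ne0$:
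> 1. Set $q=c/\|c\|$.
> 2. For each level $m\in[M-1]$: while $\alpha=\langle q,\,y^m-y^{m+1}-u^m\rangle$ satisfies $|\alpha|>\tau$, make the *correction* $u^m\leftarrow u^m+\tau\,\mathrm{sign}(\alpha)\,q$.
> 3. Answer $\langle c,\;y^1-\sum_{m<M}u^m\rangle$.

**Optimistic posterior sampling.** Let $\widehat y_z$ be the answer to the query $c_z$. As in OPSRL, we keep the largest of $J$ draws from the inflated posterior:
$$
\widetilde y_z=\max_{j\in[J]}\big(\widehat y_z+\kappa w_z\xi_z^j\big),\qquad \xi_z^j\sim\mathcal N(0,1)\text{ independent}.\tag{5}
$$
If $n_z>0$, the entry of $a=\pi_h^i(s)$ is updated by solving (4) with the current estimates:
$$
\overline Q_h^{i+1}(s,a)=\min\Big\{\overline Q_h^i(s,a),\ \frac1{n_z}\Big(\sigma_z\widetilde y_z+\sum_{\mathcal B_i^0}\mathbb 1\{s_h=s\}\overline V_{h+1}^i(s_{h+1})\Big)_+\Big\}.\tag{6}
$$
All other entries are unchanged.

> **Algorithm 2: A-OPSQL**
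>
> For $i=1,2,\dots$, until $T$ episodes have been played:
> 1. Play the public and private episodes of batch $i$ with the greedy policy $\pi^i$.
> 2. Compute (3) for every $z=(i,h,s)$.
> 3. For every such $z$, submit $c_z$ to Algorithm 1, sample by (5), and update by (6).

### 3.1 Analysis

Fix $\delta\in(0,1)$ and set
$$
M=\lceil\log_2D\rceil+4,\qquad L=\log(16DM^2T/\delta),\qquad\lambda=H^2T/D,
$$
$$
\tau=\sqrt{8ML},\qquad\kappa=M\tau+2,\qquad J=\lceil6L\rceil .
$$
Then $L=\mathcal O(\log(2HSAT/\delta))$, $M=\mathcal O(L)$ and $\kappa=\mathcal O(L^2)$. The following theorem is proved in Appendix B.

**Theorem 3.1.** *Under Assumption 2.1, with probability at least $1-\delta$, the regret of A-OPSQL satisfies*
$$
\mathfrak R^T=\mathcal O\Big(L^4\sqrt{H^3SAT}+H^{10}S^5A^3L^{10}\Big),
$$
*where the hidden constant is absolute.*

Every tabular MDP satisfies Assumption 2.1 with $\phi_h$ the identity, so the tabular lower bound applies to our class. Once $T$ exceeds a polynomial in $H,S,A$, the two classes have the same minimax regret up to logarithmic factors.

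**Computational complexity.** Each while loop in Algorithm 1 can be executed at once by rounding $\alpha/\tau$. The total running time is $\mathcal O(HT)+\mathrm{poly}(H,S,A,L)$, the memory is $\mathrm{poly}(H,S,A,L)$, and the policy changes at most $K$ times.

**Comparison with OPSRL.** The leading term equals that of Tiapkin et al. (2022) up to logarithmic factors. Their regret decomposition contains a term $(\widehat p-p)(\overline V-V^\star)$, where $\widehat p$ is the empirical transition law. That term is of lower order because $\widehat p\to p$, whereas here $\widehat p$ can stay far from the law induced by the current policy. We keep their sampling rule, but it is not the source of the improvement: our proof also works with $\max_j\xi_z^j$ replaced by $1$.

**Comparison with Q-learning.** The leading term improves on Dong et al. (2019) by a factor $H$, although their result also covers approximate abstractions and aggregation of state-action pairs. The randomized Q-learning of Tiapkin et al. (2023) has the same $\sqrt{H^5SAT}$ rate in tabular MDPs. Our batch schedule and error recursion follow Jin et al. (2018) and Zhang et al. (2020). Linearity of the residual in $(Q^\star,V^\star)$ was used by Du et al. (2021), and variance-weighted regression by Zhou et al. (2021).

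### 3.2 Proof sketch

**Step 1. Adaptive linear queries.** Split the coordinates of $\mathbb R^D$ into consecutive blocks. An *analyst* repeatedly makes one of three moves.

- It opens the next block by naming a law $\nu$. Then $M$ fresh independent draws from $\nu$ fill that block of $y^1,\dots,y^M$, and the mean of $\nu$ fills that block of a vector $\mu$.
- It asks Algorithm 1 a query supported on the open blocks. It may do so at most $D$ times.
- It stops. Unopened coordinates are then set to zero.

Its moves are measurable functions of its own random seed and of the previous answers. It may know $\mu$, but it never sees the draws. A law $\nu$ is *admissible* if $Y\sim\nu$ satisfies
$$
\mathbb E\exp\langle v,Y-\mathbb EY\rangle\le\exp(\|v\|^2/2)\quad\text{whenever }\|v\|^2\le8DL.\tag{7}
$$

**Theorem 3.2** (proved in Appendix D). *Let $M=\lceil\log_2D\rceil+4$, $L\ge\log(8DM^2)$ and $\tau=\sqrt{8ML}$. Suppose that the analyst names only admissible laws, whatever answers it receives. With probability at least $1-8DM^2\mathrm e^{-L}$, the answer to every query $c$ is within $M\tau\|c\|$ of $\langle c,\mu\rangle$.*

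The idea is that corrections consume information faster than they reveal it. Forcing a correction at level $m$ requires about $\tau^2$ bits of information on $y^m-y^{m+1}$. That information can only come from corrections at levels $m-1$ and above, each of which takes $\mathcal O(\log D)$ bits to describe. The number of corrections therefore falls geometrically with the level. The last level makes none, so $y^M$ behaves like unused data, and every answer is close to $\langle c,y^M\rangle$.

**Comparison with adaptive data analysis.** Answering with the sample mean can give an error of order $\sqrt{D/M}$ on a unit query. Adding noise gives guarantees of order $D^{1/4}$, up to logarithmic factors (Bassily et al., 2016; Russo and Zou, 2016). Updating a public estimate only when it is wrong goes back at least to Hardt and Rothblum (2010). Counting short transcripts is the technique of Dwork et al. (2015) and Blum and Hardt (2015). To our knowledge, the cascade and its geometric decay are new. The lower bounds for general statistical queries (Steinke and Ullman, 2015) do not apply, because Algorithm 1 knows a Euclidean norm that controls the noise.

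**Step 2. Optimism.** We regard the agent and its public episodes as the analyst. An induction over batches shows that the response laws are admissible and that their biases have Euclidean norm at most one. Theorem 3.2 then gives $|\widehat y_z-\langle\psi_z,\theta_h^\star\rangle|\le\kappa w_z$. Identity (4) turns this into $\overline Q^i\ge Q^\star$.

**Step 3. Regret bound.** The Q-learning recursion bounds the regret by $\widetilde{\mathcal O}(\sum_z\sigma_zw_z+H^2SA)$. The law of total variance gives $\sum_z\sigma_z^2=\mathcal O(H^2T)$. A determinant argument gives $\sum_zw_z^2=\widetilde{\mathcal O}(HSA)$, however the transitions change between batches. The Cauchy–Schwarz inequality concludes.

## 4 Conclusion

A summary that preserves the optimal Q-values can be used at the same minimax rate as a Markov state. Three limitations remain. The lower-order term in Theorem 3.1 is large. The abstraction must be exact, since regression can amplify a misspecification. The proof also needs $V^\star$ to be a function of the summary, so it does not settle arbitrary aggregations of state-action pairs. We do not know whether OPSRL itself attains the minimax rate under Assumption 2.1.

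# Appendix

## A Notation

In the analysis we let the algorithm continue until it has played $T$ *public* episodes and completed the last batch. Every episode has nonnegative regret, so this can only increase $\mathfrak R^T$.

The symbol $\mathbb E_i$ denotes expectation over one fresh episode of $\pi^i$, with everything computed earlier held fixed. For $z=(i,h,s)$, we write $\Sigma[X_z]$ for the sum of $X_z$ over $\mathcal B_i^0$. We write $z\preceq k$ if $z$ belongs to one of the first $k$ batches.

| Notation | Meaning |
|---|---|
| $\eta_z$ | $\mathbb 1\{s_h=s\}\big(r_h+V^\star_{h+1}(s_{h+1})-Q_h^\star(s_h,a_h)\big)$ |
| $g_z$ | $\eta_z-\zeta_z=\langle f_z,\overline\theta{}_h^i-\theta_h^\star\rangle$ |
| $\Gamma_z$ | $\ell_i\,\mathbb E_i[g_z^2]$ |
| $\gamma_h$ | the gap $V_h^\star(s_h)-Q_h^\star(s_h,a_h)$ |
| $\Delta_h^i$ | $\overline Q_h^i-Q_h^\star$ |
| $U_h^k$ | $\sum_{i\le k}\sum_{\mathcal B_i^0}\Delta_h^i(s_h,a_h)$, with $U^k_{H+1}=0$ |
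| $G_h^k$ | $\sum_{i\le k}\sum_{\mathcal B_i^0}\gamma_h$, with $G^k_{H+1}=0$ |
| $b_z$ | $\sigma_z(\widetilde y_z-\langle\psi_z,\theta_h^\star\rangle)$ |
| $\nu_i$ | law of $(y^m_{(i,h,s)})_{h,s}$ given the past and $\mathcal B_i^0$, the same for all $m$ |
| $\mu_z$ | mean of coordinate $z$ under $\nu_i$ |

By (6), $\overline Q_h^i$ is non-increasing in $i$ and stays in $[0,H-h+1]$. Thus $|\zeta_z|\le H$, $|\eta_z|\le H$ and $|g_z|\le2H$ always hold.

## B Proof of the regret bound for A-OPSQL

### B.1 Concentration events

**Lemma B.1.** *Under $\mathbb E_i$, the variables $\eta_z$ of batch $i$ are centered and pairwise orthogonal, and $\sum_z\mathbb E_i\eta_z^2\le2H^2$. The regret of one episode of batch $i$ is $\mathbb E_i\sum_h\gamma_h$.*

*Proof.* Centering and orthogonality across steps follow from (1). Within a step, the indicators are disjoint. Telescoping (1) gives
$$
\mathbb E[V_1^\star(s_1)]=\mathbb E_i\sum_h(r_h+\gamma_h),
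$$
which is the last claim. Write $V_h$ for $V_h^\star(s_h)$. By (1), the contribution of step $h$ to $\sum_z\mathbb E_i\eta_z^2$ is
$$
\mathbb E_i\big[(r_h+V_{h+1})^2-(V_h-\gamma_h)^2\big]\le\mathbb E_i\big[V_{h+1}^2-V_h^2+2H(r_h+\gamma_h)\big].
$$
The sum over $h$ is at most $2H\,\mathbb E[V_1]\le2H^2$. ∎

**Lemma B.2.** *With probability at least $1-\delta$, the following hold simultaneously for all $z=(i,h,s)$.*

- (a) $\ell_i\mathbb E_i\zeta_z^2\le2\Sigma[\zeta_z^2]+2H^2L$.
- (b) $\Gamma_z\le2\Sigma[g_z^2]+8H^2L$.
- (c) $\big|\Sigma[g_z]-\ell_i\mathbb E_ig_z\big|\le\sqrt{2\Gamma_zL}+3HL$.
- (d) $\sum_z\Sigma[\eta_z^2]\le4H^2T+H^3L$.
- (e) $\sum_i\ell_i\mathbb E_i\sum_h\gamma_h\le2\sum_i\sum_{\mathcal B_i^0}\sum_h\gamma_h+2H^2L$.
- (f) $1\le\max_j\xi_z^j\le2\sqrt L$.
- (g) *If $\nu_1,\dots,\nu_i$ are admissible, then* $|\widehat y_z-\langle c_z,\mu\rangle|\le M\tau\|c_z\|$.

*Proof.* Given the past, $\mathcal B_i^0$ is an initial segment, of length at most $T$, of an i.i.d. sequence of episodes. By Lemma C.1, each of (a) and (b) fails with probability at most $D\mathrm e^{-L}$. By Lemma C.2 and a union bound over the length, (c) fails with probability at most $2DT\mathrm e^{-L}$.

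For (d) and (e), apply Lemma C.1 to the sequence of all public episodes, with ranges $H^3$ and $H^2$, and use Lemma B.1. Each fails with probability at most $\mathrm e^{-L}$.

For (f), let $\Phi$ be the standard normal distribution function. For each $z$, the lower bound fails with probability $\Phi(1)^J\le\mathrm e^{-J/6}\le\mathrm e^{-L}$. The upper bound fails with probability at most $J\mathrm e^{-2L}\le\mathrm e^{-L}$.

For (g), consider an analyst that knows the environment and runs A-OPSQL. Its seed generates the public episodes and the variables $\xi_z^j$. It opens block $i$ with the law $\nu_i$ if that law is admissible, and stops otherwise. This analyst is well defined for arbitrary answers, and it depends on the private episodes only through those answers. Until it stops, its run coincides with the real one. By Theorem 3.2, (g) fails with probability at most $8DM^2\mathrm e^{-L}$.

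The failure probabilities sum to at most $16DM^2T\mathrm e^{-L}=\delta$. ∎

### B.2 Optimism

The first lemma is deterministic.

**Lemma B.3.** *Suppose that $b_z\ge0$ for all $z\preceq k$. Then $\overline Q^i\ge Q^\star$ for all $i\le k+1$, and*
$$
\max\Big\{\max_hU_h^k,\ \sum_hG_h^k\Big\}\le\mathrm e\Big(\sum_{z\preceq k}b_z+H^2SA\Big).
$$

*Proof.* By (4), the expression inside the positive part in (6) equals
$$
n_zQ_h^\star(s,a)+b_z+\sum_{\mathcal B_i^0}\mathbb 1\{s_h=s\}\big(\overline V_{h+1}^i-V_{h+1}^\star\big)(s_{h+1}).\tag{8}
$$
Since $\overline Q^1\ge Q^\star$, induction on $i$ proves the first claim and shows that the positive part has no effect.

Because $\pi^i$ is greedy, along any episode of batch $i\le k+1$ we have
$$
0\le\big(\overline V_h^i-V_h^\star\big)(s_h)=\Delta_h^i(s_h,a_h)-\gamma_h.\tag{9}
$$
Drop the superscript $k$ from $U$ and $G$. Let $W_h$ be the sum of $b_z$ over the indices $z\preceq k$ with step $h$, and let
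$$
U_h'=\sum_{i\le k}\sum_{s,a}n_h^i(s,a)\,\Delta_h^{i+1}(s,a).
$$
Equations (6), (8) and (9) give $U_h'\le W_h+U_{h+1}-G_{h+1}$.

Next fix $(h,s,a)$ and omit it from the notation. The sequence $\Delta^i$ is non-increasing and lies in $[0,H]$ for $i\le k+1$. By (2) and an exchange of sums,
$$
\sum_{i\le k}n^i(\Delta^i-\Delta^{i+1})
\le H+\frac1H\sum_{i\le k}N^{i-1}(\Delta^i-\Delta^{i+1})
=H+\frac1H\sum_{i\le k}n^i(\Delta^{i+1}-\Delta^{k+1}).
$$
Summing over $(s,a)$ yields $U_h\le(1+1/H)U_h'+HSA$. Therefore
$$
U_h\le(1+1/H)\,(W_h+U_{h+1}-G_{h+1})+HSA .
$$
Unrolling this recursion, with $(1+1/H)^H\le\mathrm e$ and $G_{h'}\ge0$, gives
$$
U_h+\sum_{h'>h}G_{h'}\le\mathrm e\Big(\sum_{h'}W_{h'}+H^2SA\Big).
$$
Finally, $G_1\le U_1$ by (9). ∎

Define $R\triangleq340\,\kappa L\sqrt{H^3SAT}+3H^2SA$, and consider the condition
$$
\lambda\ge12H^2RL+8DH^3L^2.\tag{10}
$$
Call batch $i$ *good* if $\nu_i$ is admissible and every $z$ in the batch satisfies $0\le b_z\le3\kappa\sqrt L\,\sigma_zw_z$.

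**Proposition B.4.** *Assume (10). On the event of Lemma B.2, every batch $i$ is good, $\max_hU_h^i\le R$, and $\sum_hG_h^i\le R$.*

*Proof.* We argue by induction, with $U^0=0$. Suppose that the claim holds for all batches before $i$. By Lemma B.3, $\overline Q^k\ge Q^\star$ for all $k\le i$.

**Value errors.** By (2) and the monotonicity of $\Delta^k_h$ in $k$,
$$
U_h^i-U_h^{i-1}=\sum_{s,a}n_h^i(s,a)\Delta_h^i(s,a)\le HSA+U_h^{i-1}/H .
$$
Hence $U_h^i\le3R$. For $z=(k,h,s)$ with $k\le i$, the variable $g_z$ is an indicator times the difference between $\Delta_h^k(s_h,a_h)$ and $(\overline V_{h+1}^k-V_{h+1}^\star)(s_{h+1})$. Both lie in $[0,H]$, so the squared difference is at most $H$ times their sum. Using (9), then (b) and (10),
$$
\sum_{z\preceq i}\Sigma[g_z^2]\le H\sum_h(U_h^i+U_{h+1}^i)\le6H^2R\le\lambda,
\qquad
\sum_{z\preceq i}\Gamma_z\le12H^2R+8DH^2L\le\frac\lambda L.\tag{11}
$$

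**Admissibility.** Let $v$ be supported on block $i$, with $\|v\|^2\le8DL$. Put $X=\sum_zv_z\zeta_z/\sigma_z$. Under $\nu_i$, the variable $\langle v,y^m-\mu\rangle$ is a sum of $\ell_i$ independent copies of $X-\mathbb E_iX$.

In one episode at most $H$ of the $\zeta_z$ are nonzero. Since $\sigma_z^2\ge32\lambda$, condition (10) gives
$$
|X-\mathbb E_iX|\le\frac{2H^{3/2}\|v\|}{\sqrt{32\lambda}}\le1.
$$
Write $\zeta_z=\eta_z-g_z$. We use orthogonality for the $\eta_z$ and the Cauchy–Schwarz inequality for the $g_z$, and then $\eta_z^2\le2\zeta_z^2+2g_z^2$:
$$
\ell_i\mathbb E_iX^2
\le2\sum_z\frac{v_z^2\,\ell_i\mathbb E_i\eta_z^2}{\sigma_z^2}+\frac{2\|v\|^2}{32\lambda}\sum_{z\preceq i}\Gamma_z
\le4\sum_z\frac{v_z^2\,\ell_i\mathbb E_i\zeta_z^2}{\sigma_z^2}+\frac{6\|v\|^2}{32\lambda}\sum_{z\preceq i}\Gamma_z .
$$
By (a) and (10), $\ell_i\mathbb E_i\zeta_z^2\le\sigma_z^2/16$. Together with (11), this gives $\ell_i\mathbb E_iX^2\le\frac{14}{32}\|v\|^2$. Since $\mathrm e^u\le1+u+u^2$ on $[-1,1]$, condition (7) follows. Thus $\nu_i$ is admissible.

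**Bias.** For $z=(k,h,s)$ with $k\le i$, we have $\mathbb E_k\zeta_z=-\mathbb E_kg_z$. By (3),
$$
\mu_z=\langle\psi_z,\theta_h^\star\rangle+\varepsilon_z,\qquad
\varepsilon_z=\frac{\Sigma[g_z]-\ell_k\mathbb E_kg_z}{\sigma_z}.
$$
By (c), (11) and (10),
$$
\sum_{z\preceq i}\varepsilon_z^2\le\frac{4L\sum_{z\preceq i}\Gamma_z+18DH^2L^2}{32\lambda}\le1 .
$$

**Accuracy.** Let $z=(i,h,s)$ and $\Lambda=\Lambda_h^i$. The definition of $c_z$ gives $\|c_z\|\le w_z$ and
$$
\langle c_z,\mu\rangle-\langle\psi_z,\theta_h^\star\rangle
=-\frac{\psi_z^\top\Lambda^{-1}\theta_h^\star}{dH^2}+\sum_{z'\preceq i}c_z(z')\,\varepsilon_{z'} .
$$
The first term is at most $w_z$ in absolute value, because $\Lambda\succeq I/(dH^2)$ and $\|\theta_h^\star\|^2\le dH^2$. So is the second, by the bias bound. With (g), we obtain
$$
|\widehat y_z-\langle\psi_z,\theta_h^\star\rangle|\le(M\tau+2)w_z=\kappa w_z .
$$
By (5) and (f), $0\le b_z\le(1+2\sqrt L)\kappa\sigma_zw_z$. Hence batch $i$ is good.

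**Summation.** By (d), (11) and $H^3L\le\lambda\le H^2T$,
$$
\sum_{z\preceq i}\sigma_z^2\le32\big(D\lambda+2(4H^2T+H^3L)+2\lambda\big)\le416H^2T .
$$
Applying $1-u\le-\log u$ to the eigenvalues of $(\Lambda_h^k)^{-1}\Lambda_h^{k-1}$, where $\Lambda_h^0=I/(dH^2)$, gives
$$
\sum_sw_{(k,h,s)}^2=\operatorname{tr}\big(I-(\Lambda_h^k)^{-1}\Lambda_h^{k-1}\big)\le\log\frac{\det\Lambda_h^k}{\det\Lambda_h^{k-1}} .
$$
We have $\sigma_z\ge1$, so $\|\psi_z\|^2\le2n_z^2$. For a fixed step, the counts $n_z$ sum to at most $T$. Telescoping and bounding the determinant by the trace therefore give
$$
\sum_{z\preceq i}w_z^2\le Hd\log(1+2H^2T^2)\le4HSAL .
$$
By the Cauchy–Schwarz inequality,
$$
\sum_{z\preceq i}b_z\le3\kappa\sqrt L\,\sqrt{416H^2T\cdot4HSAL}\le123\,\kappa L\sqrt{H^3SAT}.
$$
Lemma B.3 now bounds $\max_hU_h^i$ and $\sum_hG_h^i$ by $R$, which completes the induction. ∎

### B.3 Proof of Theorem 3.1

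Suppose first that (10) holds. Batch $i$ contains $(M+1)\ell_i$ episodes, all with the same policy. By Lemma B.1, item (e) and Proposition B.4, with probability at least $1-\delta$,
$$
\mathfrak R^T\le(M+1)(2R+2H^2L)=\mathcal O\big(L^4\sqrt{H^3SAT}+H^2SAL^2\big).
$$

If (10) fails, then $T<12DRL+8D^2HL^2$. Since $D\le3H^3S^2AL$ and $\kappa=\mathcal O(L^2)$, this reads
$$
T=\mathcal O\big(H^3S^2AL^5\sqrt{H^3SAT}+H^7S^4A^2L^4\big).
$$
Hence $T=\mathcal O(H^9S^5A^3L^{10})$, and the trivial bound $\mathfrak R^T\le HT$ gives the second term of the theorem. ∎

## C Deviation inequalities

Both inequalities are standard.

**Lemma C.1.** *Let $X_t\in[0,b]$ be adapted to a filtration $(\mathcal F_t)$, and let $\overline X_t=\mathbb E[X_t\mid\mathcal F_{t-1}]$. Each of the following holds for all $n$ simultaneously, with probability at least $1-\mathrm e^{-L}$:*
$$
\sum_{t\le n}\overline X_t\le2\sum_{t\le n}X_t+2bL,\qquad\qquad\sum_{t\le n}X_t\le2\sum_{t\le n}\overline X_t+bL .
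$$

*Proof.* On $[0,1]$ we have $\mathrm e^{-u}\le1-u/2$ and $\mathrm e^u\le1+2u$. Hence $\exp\sum_{t\le n}(\overline X_t/2-X_t)/b$ and $\exp\sum_{t\le n}(X_t-2\overline X_t)/b$ are nonnegative supermartingales starting at one. Apply Ville's maximal inequality. ∎

**Lemma C.2** (Bernstein's inequality; Boucheron et al., 2013). *Let $X_1,\dots,X_n$ be i.i.d. with $|X_1-\mathbb EX_1|\le b$. With probability at least $1-2\mathrm e^{-L}$,*
$$
\Big|\sum_{t\le n}(X_t-\mathbb EX_t)\Big|\le\sqrt{2n\operatorname{Var}(X_1)L}+\tfrac23bL .
$$

## D Adaptive linear queries: proof of Theorem 3.2

Give each copy $m\in[M]$ a *tape*, which holds one uniform random variable per block. The draw for copy $m$ is a fixed measurable function of the named law and of the corresponding variable. All these variables and the analyst's seed are independent.

Let $Y^m=y^m-y^{m+1}$, taken at the end of the run. Let $k_m$ be the total number of corrections at level $m$, and let $t_m=k_m+\dots+k_{M-1}$.

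**Step 1. Corrections make progress.** Each query is supported on the open blocks. Hence the number $\alpha$ in Algorithm 1 equals $\langle q,Y^m-u^m\rangle$, with the final $Y^m$ and the current $u^m$. A correction changes $\|Y^m-u^m\|^2$ by $-2\tau|\alpha|+\tau^2\le-\tau^2$. At the end of the run,
$$
\|Y^m-u^m\|^2\le\|Y^m\|^2-k_m\tau^2 .
$$
With $v^m=u^m/2$, this implies
$$
k_m\tau^2\le\|Y^m\|^2,\qquad\|v^m\|\le\|Y^m\|,\qquad\langle v^m,Y^m\rangle-\|v^m\|^2\ge\frac{k_m\tau^2}4=2MLk_m .\tag{12}
$$

**Step 2. A crude bound.** By (7) and the Chernoff bound, each coordinate of each $y^m-\mu$ exceeds $\sqrt{2L}$ in absolute value with probability at most $2\mathrm e^{-L}$. Outside an event of probability $2DM\mathrm e^{-L}$, we thus have $\|Y^m\|^2\le8DL$ for all $m$. By (12),
$$
k_1\le D\qquad\text{and}\qquad\|v^m\|^2\le8DL\quad\text{for all }m.\tag{13}
$$

**Step 3. Simulated runs.** Fix $m\in\{2,\dots,M\}$. An *$m$-script* is a finite list of triples, each consisting of a level in $\{m-1,\dots,M-1\}$, a query number in $[D]$, and a sign. There are at most $(2DM)^n$ scripts of length $n$.

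A script defines a simulated run with the same analyst, seed and tapes. Corrections at levels below $m-1$ follow Algorithm 1. Corrections at levels $m-1$ and above are read from the script. The simulation has two properties.

1. *Its laws, queries and correction vectors are functions of the seed and of tapes $1,\dots,m-1$.* Indeed, the levels below $m-1$ use only $y^1,\dots,y^{m-1}$, and the answers use only $y^1$ and the correction vectors. Conditionally on the seed and on these tapes, the blocks of the simulated $y^m,\dots,y^M$ are therefore independent draws from fixed admissible laws.
2. *If the script lists the corrections made at levels $m-1$ and above in the real run, then the simulation equals the real run.* This follows by induction over the analyst's moves. That script has length $t_{m-1}$.

**Step 4. Geometric decay.** Fix $2\le m\le M-1$ and an $m$-script of length $n\ge1$. Condition on the seed and on tapes $1,\dots,m-1$. By property 1, the simulated $v^m$ is fixed, and $y^m,y^{m+1}$ are independent with the same mean. If $\|v^m\|^2\le8DL$, applying (7) to each block gives
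$$
\mathbb E\exp\langle v^m,Y^m\rangle\le\exp\|v^m\|^2 .
$$
By Markov's inequality, in this simulation,
$$
\mathbb P\Big(\|v^m\|^2\le8DL\ \text{ and }\ \langle v^m,Y^m\rangle-\|v^m\|^2\ge nL\Big)\le\mathrm e^{-nL}.
$$
Since $2DM\mathrm e^{-L}\le1/2$, the union of these events over all $m$ and all scripts has probability at most
$$
M\sum_{n\ge1}(2DM\mathrm e^{-L})^n\le4DM^2\mathrm e^{-L}.
$$

Suppose that none of them occurs and that (13) holds. If $t_{m-1}\ge1$, then property 2 and (12) give $2MLk_m<t_{m-1}L$. If $t_{m-1}=0$, then $k_m=0$. In both cases $k_m\le t_{m-1}/(2M)$. The sequence $t_m$ is non-increasing, so
$$
t_m=\sum_{j=m}^{M-1}k_j\le\frac{t_{m-1}}2\qquad\text{for }2\le m\le M-1 .
$$
For $m=2$ this reads $t_2\le(k_1+t_2)/2$, so $t_2\le k_1\le D$. Consequently $t_{M-1}\le2^{-(M-3)}D<1$. Level $M-1$ makes no correction.

**Step 5. Accuracy.** Consider the simulation defined by the empty $M$-script. By property 1, its laws and queries are independent of tape $M$. By (7) and a union bound, outside an event of probability $2D\mathrm e^{-L}$, all its queries satisfy
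$$
|\langle c,y^M-\mu\rangle|\le\sqrt{2L}\,\|c\| .
$$
By Step 4 and property 2, this simulation is the real run.

When Algorithm 1 answers a query $c$, all its while loops have ended. Therefore
$$
\Big|\Big\langle c,\,y^1-\sum_{m<M}u^m\Big\rangle-\langle c,y^M\rangle\Big|
\le\sum_{m<M}|\langle c,Y^m-u^m\rangle|\le(M-1)\tau\|c\| .
$$
Since $\sqrt{2L}\le\tau$, the answer is within $M\tau\|c\|$ of $\langle c,\mu\rangle$. The events excluded in Steps 2, 4 and 5 have total probability at most $8DM^2\mathrm e^{-L}$. ∎
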